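# Uncertainty quantification for tensor completion with many factors: Confidence intervals, computation and exact efficiency bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short a confidence interval for a tensor factor can be in noisy tensor completion when the rank and the condition number grow polynomially with the dimension $d$. For bounded rank and condition number, Cai, Poor and Chen attained the Cramér–Rao bound in polynomial time, and they asked whether optimal inference extends further. We show that the Cramér–Rao formula survives once the noise variance is increased by the energy of the components that cannot be learned. With unlimited computation, these are the components whose signal-to-noise ratio is below $d$. In polynomial time, assuming the noisy 3-XOR conjecture, they are the components below $d^{3/2}$. In both cases we construct intervals that need neither the rank nor the noise variances, and we prove lower bounds with the same leading constant whenever little energy lies near the cut-off. Consequently, even for a factor that is easy to find, polynomial-time intervals can be forced to exceed the optimal length by an arbitrarily large constant, or by a power of $d$. This separation needs only the hardness of 3-XOR with constant noise.

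## 1 Introduction

### 1.1 Noisy tensor completion

Multiway data are often modelled as a sum of rank-one components, and the factors of these components are what an analyst interprets. Consider a symmetric tensor
$$T=\sum_{l=1}^r u_l^{\otimes3}=\sum_{l=1}^r\tau_l\,a_l^{\otimes3}\in\mathbb R^{d\times d\times d},\qquad u_l=\tau_l^{1/3}a_l,\quad \|a_l\|_2^2=d .$$
The *strengths* $\tau_1\ge\dots\ge\tau_r>0$ are the typical entry sizes of the components, and $\kappa=\tau_1/\tau_r$ is the condition number. We observe
$$Y_e=T_e+E_e,\qquad e\in\Omega,$$
where each entry is sampled with probability $p$ and $E$ is noise of level $\sigma$. Put $n=pd^3$. We call $n\tau_l^2/\sigma^2$ the signal-to-noise ratio (SNR) of component $l$. The goal is a confidence interval for each coordinate $u_{l,k}$ of a factor.

### 1.2 Review: inference with few factors

Cai, Poor and Chen [CPC20] showed that gradient descent on the least-squares loss gives asymptotically normal estimates of $u_{l,k}$. Under i.i.d. Gaussian noise the variance is
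$$\frac{2\sigma^2}{p\|u_l\|_2^4},\tag{1}$$
which is the Cramér–Rao bound. Their theory requires $\kappa=O(1)$, $r\lesssim d^{1/6}$, $n\gtrsim r^4d^{3/2}$, and an SNR above $d^{3/2}$ for *every* component. Their first open question asks for optimal inference when $r$ and $\kappa$ are not constants.

### 1.3 Uncertainty quantification with many factors

That result, and later work on Tucker tensors [MX24], suggest a simple picture: computation decides whether a factor can be found, and once it is found, efficient inference costs nothing more. This picture fails when $r$ and $\kappa$ grow.

The other components are nearly orthogonal to the target on the whole tensor, but not on a sparse sample of it. They therefore act as noise unless they are predicted and subtracted. A large family of weak components can carry substantial energy although each is hard to learn. We show that no procedure can treat such components as anything better than independent Gaussian noise.

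### 1.4 Main contributions and insights

Informally, the optimal variance is
$$\frac{2}{p\|u_l\|_2^4}\Big(\sigma^2+\sum_{j:\ \mathrm{SNR}_j\le d^\gamma}\tau_j^2\Big),\qquad \gamma=\begin{cases}1&\text{for unrestricted procedures},\\ 3/2&\text{for polynomial-time procedures.}\end{cases}\tag{2}$$

1. *Valid intervals for growing $r$ and $\kappa$.* We give a polynomial-time procedure for every sufficiently strong factor. It tolerates heteroscedastic noise, equal strengths, unrecoverable components, and ranks up to $d/\mathrm{polylog}(d)$. This part is unconditional.
2. *Exact lower bounds.* We show that (2) cannot be improved, even by biased procedures. The bound is unconditional for $\gamma=1$. For $\gamma=3/2$ it follows from the conjectured hardness of a *rank-one* detection problem, by a reduction that loses nothing in the leading constant.
3. *A negative answer to the open question.* Arbitrarily slow polynomial growth of $r$ and $\kappa$ produces models in which (1) is attainable, but not in polynomial time.

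Section 2 states the model, Section 3 the results, and Section 4 the related work. Section 5 proves the theorems from three lemmas, which are proved in the appendices.

### 1.5 Notation

Inner products and contractions are *averages*. For arrays with $k$ indices, $\langle A,A'\rangle=d^{-k}\sum AA'$, and $\|\cdot\|$ is the associated norm, so $\|a_l\|=1$. Likewise $(Ax)_i=d^{-1}\sum_jA_{ij}x_j$ and
$$T(x)_{ij}=d^{-1}\sum_kT_{ijk}x_k,\qquad T(x,x')_k=d^{-2}\sum_{i,j}T_{ijk}x_ix'_j .$$
Eigenvalues and $\|\cdot\|_{\rm op}$ refer to these inner products. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ have their usual meaning, and $x^2$ is the entrywise square. Symmetric tensors are indexed by sorted triples $e=(i\le j\le k)$.

Limits are taken as $d\to\infty$ along arbitrary parameter sequences that satisfy the assumptions. The map $\mathrm{clip}_B$ truncates entries to $[-B,B]$, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$ for fixed $\alpha\in(0,1)$.

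## 2 Models and assumptions

**Assumption 1 (Random sampling).** Each sorted triple belongs to $\Omega$ independently with probability $p\in[d^{-3/2},d^{-1}]$.

**Assumption 2 (Random noise).** The $E_e$ are centered, mutually independent and independent of $\Omega$. Their variances satisfy $\sigma_e^2\ge\sigma^2$, and their sub-Gaussian norms are $O(\sigma)$.

**Assumption 3 (Incoherence).** We have $r\le d$, $\|T\|_\infty+\sigma\le B$, $\|a_l\|_\infty\le\sqrt\mu$, and $|\langle a_j,a_l\rangle|\le\sqrt{\mu/d}$ for $j\ne l$.

The last assumption replaces the restrictions on $r$ and $\kappa$. Let $S=\sum_l\tau_l$ and $L=\mu+\log d$, and let $C_0$ be a large universal constant.

**Assumption 4 (Total strength).** For some $\tau_\star\le\tau_1$,
$$\frac{(S+B)\sqrt p}{\sigma}+\frac{\tau_1S}{\sigma^2\sqrt d}\le L^{-C_0},\qquad \frac{B^2d^{3/2}}n+\frac{\tau_1S}{\sqrt d}+\frac{\tau_1B^2}{\sigma}\sqrt{\frac dn}\le L^{-C_0}\tau_\star^2 .$$

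We make inferences on the factors with $\tau_l\ge\tau_\star$. The remaining strengths may be arbitrarily small. For example, suppose $\mu$ is polylogarithmic, and $B$, $\tau_\star$ and $(\sum_j\tau_j^2)^{1/2}$ equal $\sigma$ up to logarithmic factors. Then Assumption 4 holds once $n\ge d^{3/2}\,\mathrm{polylog}(d)$ and $r\le d/\mathrm{polylog}(d)$.

**The computational hypothesis.** In the problem $\mathrm{XOR}(M,\delta)$, a secret $\xi$ is uniform on $\{\pm1\}^d$. One receives $M$ independent uniform triples $(i,j,k)\in[d]^3$, each with a label in $\{\pm1\}$. Given the secret and the triples, the labels are independent. They have mean $\delta\xi_i\xi_j\xi_k$ in the planted case and mean zero in the null case.

**Conjecture 1 (Noisy 3-XOR).** Fix $c>0$. If $M\le d^3$ and $M\delta^2\le d^{3/2-c}$, then no polynomial-time test has both error probabilities tending to zero along an infinite sequence of dimensions.

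The case of constant $\delta<1$ goes back to Feige and Alekhnovich [Fei02, Ale03]. For the threshold $M\delta^2\asymp d^{3/2}$, and for the variant with repeated indices used here, see Bresler and Harbuzova [BH26].

Polynomial-time algorithms may be randomized and may use polynomial-size advice that does not depend on the data. We idealize real arithmetic, elementary functions and Gaussian sampling. We call a procedure **$\gamma$-admissible** if either $\gamma=1$ (no restriction), or $\gamma=3/2$ and it runs in polynomial time.

## 3 Main results

### 3.1 The estimator and its distributional guarantees

Define two convex symmetric sets of arrays indexed by $i\le j\le k$.

- $\mathcal K_1$ is the convex hull of the arrays $(x_ix'_jx''_k)$ with $x,x',x''\in\{\pm1\}^d$.
- $\mathcal K_{3/2}$ consists of the arrays $(f_i\cdot g_{jk})$, where $f_i$ and $g_{jk}$ ($i,j,k\in[d]$) are Euclidean vectors of length at most one with $g_{jk}\cdot g_{j'k'}=g_{jj'}\cdot g_{kk'}$.

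Both sets contain $x^{\otimes3}$ whenever $\|x\|_\infty\le1$. Let $\|\cdot\|_{\mathcal K_\gamma}$ be the gauge of $\mathcal K_\gamma$, and set
$$\vartheta_\gamma=L^{C_1}B\sqrt{d^\gamma/n}.$$
Here $C_1$ is a large universal constant, fixed before $C_0$, so that $\vartheta_\gamma<\tau_\star$.

**Algorithm 1.** The inputs are the data and $p,\mu,B,\tau_\star,\gamma$.

1. *Split.* Let $J=\lceil\log d\rceil+4$. Assign each observation independently to one fold: to each of $\Omega_1,\dots,\Omega_J$ with probability $\log^{-2}d$, and otherwise to $\Omega_{J+1}$. Let $q_t=\mathbb P(e\in\Omega_t\mid e\notin\Omega_1\cup\dots\cup\Omega_{t-1})$, and let $q=q_{J+1}=(1-o(1))p$.
2. *Pilot.* Compute a list of unit vectors from the first $J-1$ folds (Appendix A). Carry out the next two steps for each vector $x$ in the list.
3. *Fit.* Let $\pi_e=\sum x_i^2x_j^2$, summed over the distinct orderings $(i,j,k)$ of $e$. Let $\ell(z,y)=2\int_0^z(\mathrm{clip}_B(z')-y)\,dz'$. Compute
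$$\widehat F=\mathrm{clip}_B\Big(\arg\min_{\|F\|_{\mathcal K_\gamma}\le d^2B}\ \frac1{q_Jd^3}\sum_{e\in\Omega_J}\pi_e\,\ell(F_e,Y_e)+\frac{\vartheta_\gamma}{2\mu^{3/2}}\|F\|_{\mathcal K_\gamma}\Big).$$
4. *Debias.* Let $c_{k,e}=d^{-2}\sum x_ix_j$, summed over the pairs $(i,j)$ for which $(i,j,k)$ is an ordering of $e$. Put
$$y_k=\widehat F(x,x)_k+q^{-1}\sum_{e\in\Omega_{J+1}}c_{k,e}(Y_e-\widehat F_e),\qquad \hat\tau=\langle y,x\rangle,$$
and output
$$\hat u=\hat\tau^{-2/3}y,\qquad \hat v_k=\hat\tau^{-4/3}q^{-2}\sum_{e\in\Omega_{J+1}}c_{k,e}^2(Y_e-\widehat F_e)^2 .$$

For $\gamma=3/2$, step 3 is a semidefinite program, which need only be solved to accuracy $B^2/d^2$. The whole algorithm then runs in polynomial time.

Factors are defined only up to permutation. In what follows, $(\hat u,\hat v)$ denotes the output whose starting vector is best aligned with $a_l$.

**Theorem 1 (Distributional guarantees).** Suppose Assumptions 1–4 hold, $\gamma\in\{1,3/2\}$ and $\tau_l\ge\tau_\star$. Then
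$$\max_{k}\ \sup_{z\in\mathbb R}\Big|\mathbb P\big\{\hat u_k-u_{l,k}\le z\sqrt{\hat v_k}\big\}-\Phi(z)\Big|=o(1).$$

### 3.2 Confidence intervals

By Theorem 1, the interval $[\hat u_k\pm z_\alpha\sqrt{\hat v_k}]$ has coverage $1-\alpha+o(1)$ for every $k$. To describe its length, define
$$\mathcal E(\vartheta)=\sum_j\min\{\tau_j^2,\vartheta\tau_j\},\qquad \bar\sigma_l^2=d^{-3}\sum_{i,j,k}a_{l,i}^2a_{l,j}^2\sigma_{ijk}^2,\qquad b_l=1\vee\max_{j\ne l}\langle a_l^2,a_j^2\rangle^2 .$$
The quantity $\mathcal E(\vartheta)$ is a softened version of the energy below level $\vartheta$. For independent Gaussian or sign factors, $b_l=1+o(1)$.

**Theorem 2 (Length and $\ell_2$ accuracy).** Under the assumptions of Theorem 1, with probability $1-o(1)$,
$$\max\Big\{\frac1d\sum_k\hat v_k,\ \frac1d\|\hat u-u_l\|_2^2\Big\}\le(2+o(1))\,\frac{\bar\sigma_l^2+b_l\,\mathcal E(\vartheta_\gamma)}{p\|u_l\|_2^4}.$$

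**Lower bounds.** Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Fix nominal strengths $(\tau_j)_{j\le r}$ and a target $l$. Set $\mu=\log^2d$ and $B=\sigma+(\sum_j\tau_j^2)^{1/2}\log^2d$. Let $\mathcal F$ be the class of factor lists that satisfy Assumption 3, have $b_l\le1+1/\log d$, and have strengths within a factor $1\pm1/\log d$ of the nominal ones.

To name the target, a procedure is given any vector $a^\circ$ with $\|a^\circ-a_l\|\le1/10$. Algorithm 1 uses it only to select an output, whereas competing procedures may use it freely.

A system of intervals $(\mathsf{CI}_k)_{k\le d}$ is *valid* if its coverage is at least $1-\alpha-o(1)$, uniformly over $k$, $\mathcal F$ and $a^\circ$. Its *length* is the supremum of $\mathbb E\,d^{-1}\sum_k|\mathsf{CI}_k|$ over $\mathcal F$ and $a^\circ$. For fixed $\varepsilon\in(0,1/4)$, put
$$H=\{j:n\tau_j^2/\sigma^2\le d^{\gamma-\varepsilon}\},\qquad s_\gamma^2=\sigma^2+\sum_{j\in H}\tau_j^2,\qquad v_\gamma=\frac{2s_\gamma^2}{pd^2\tau_l^{4/3}} .$$
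Note that $d^2\tau_l^{4/3}=(1+o(1))\|u_l\|_2^4$ on $\mathcal F$.

**Theorem 3 (Lower bounds).** Suppose Assumptions 1 and 4 hold throughout $\mathcal F$ with $\tau_\star=\tau_l/2$, and that
$$r\le d,\qquad |H|\le d^{\gamma-2\varepsilon},\qquad s_\gamma^2\le d^{\varepsilon/5}\sigma^2 .\tag{3}$$
If $\gamma=3/2$, assume Conjecture 1. Then:

(a) Every valid $\gamma$-admissible system of intervals has length at least $(2-o(1))z_\alpha\sqrt{v_\gamma}$.

(b) For fixed $c>0$, no $\gamma$-admissible estimator satisfies $\|\hat u-u_l\|_2^2\le(1-c)\,d\,v_\gamma$ with probability $1-o(1)$ uniformly over $\mathcal F$ and $a^\circ$.

### 3.3 Exact efficiency bounds and the price of computation

**Theorem 4 (Exact efficiency bounds).** In the setting of Theorem 3, suppose that little energy lies near the cut-off, in the sense that
$$\sum_{j\notin H}\min\{\tau_j^2,\vartheta_\gamma\tau_j\}=o(s_\gamma^2).\tag{4}$$
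Then the optimal length of valid $\gamma$-admissible intervals is $(2+o(1))z_\alpha\sqrt{v_\gamma}$. The optimal squared $\ell_2$ error, in probability, is $(1+o(1))\,d\,v_\gamma$.

**Corollary 1 (The Cramér–Rao bound is out of reach).** Fix $\beta\in(0,1/10]$ and let $1\le K\le d^{\beta/5}$. Take $l=1$ and
$$n=d^{3/2+\beta},\qquad r=1+\lceil d^{4\beta}\rceil,\qquad \tau_1=\sigma,\qquad \tau_2=\dots=\tau_r=\sigma\sqrt{K/(r-1)} .$$
With unrestricted computation, the optimal variance is the Cramér–Rao value (1). In polynomial time it is $(1+o(1))(1+K)$ times (1), provided Conjecture 1 holds for one constant $\delta\in(0,1)$.

**Example (A continuous spectrum).** Fix $K>0$, $b\in(0,1)$ and $\beta\in(0,1/2]$. Let $n=d^{3/2+\beta}$, $r=\lceil d^b\rceil$ and $\tau_j^2=K\sigma^2/(j\log r)$. Apply Theorems 2 and 3, sum the harmonic series, and let $\varepsilon\downarrow0$. For every fixed $l$, the ratio of the optimal variance to (1) tends to
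$$1+K\Big(1-\frac{\beta+1/2}{b}\Big)_+\ \text{ without restriction},\qquad 1+K\Big(1-\frac\beta b\Big)_+\ \text{ in polynomial time.}$$

## 4 Prior art

Entrywise inference for matrix completion was developed in [CFMY19, XY21], and inference for fully observed tensors in [XZZ22, AZ24]. The works closest to ours are [CPC20] and that of Ma and Xia [MX24]. The latter treats linear forms of Tucker tensors and studies the gap between the statistical and computational *conditions* for reaching the Cramér–Rao variance. In both works the whole tensor is recovered. Here part of the tensor is not recovered, and computation changes the optimal variance itself.

Barak and Moitra [BM16] introduced a sum-of-squares norm for tensor prediction, bounded its Rademacher complexity, and related the $d^{3/2}$ barrier to random 3-XOR. Our set $\mathcal K_{3/2}$ is a simplified form of their relaxation, and the bound (15) below follows their argument and that of [AOW15]. Their results concern prediction rates, not efficiency constants.

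The pilot combines unfolding [MS18] with random contractions and power iterations [AGJ14, CLPC19]. Step 4 is augmented inverse-probability weighting [RRZ94], and $\ell$ is a matching loss in the sense of [AHW95].

Average-case reductions for statistical problems [BR13, MW15] usually give rates or exponents. Our lower bound borrows the link between unpredictability and indistinguishability [Yao82], the use of a learner as a distinguisher [DLS14], Gaussianization of binary data [MW15, BH26], and Le Cam's limit experiments [vdV98]. The new step is a Stein identity for admissible predictors (Lemma 3). Together with Bessel's inequality, it avoids the losses of a hybrid argument over entries and components.

## 5 Analysis

Write $f\preceq g$ if $f\le CL^Cg$ with $C$ independent of $C_0$. Write $f\ll g$ if $f\le L^{-c}g$, where $c$ can be made as large as needed by increasing $C_0$. Put
$$\nu=B\sqrt{d/n},\qquad \nu_0=\sigma\sqrt{d/n},\qquad \eta=\sqrt{\mu/d}.$$
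Assumption 4 gives $S\eta\ll\tau_\star$. Hence $\tau_1\le\langle T,a_1^{\otimes3}\rangle+S\eta^3\le B+\tau_1/2$, that is, $\tau_1\le2B$. Since $pd\le1$, the same assumption then yields
$$\nu^2\sqrt d+\tau_1(S\eta+\nu)\ll\tau_\star^2,\qquad \nu\ll\sigma,\qquad S\eta^2+Bp+\frac{\tau_1\nu^2}{\tau_\star^2}+\frac{\nu}{\sqrt d}\ll\nu_0 .\tag{5}$$

### 5.1 A more general lower-bound theorem

Theorem 3 follows from a statement about all admissible statistics. Write $s=s_\gamma$, $w^2=s^2-\sigma^2$ and $\Gamma=s/\sigma$. Let $a$ and $\xi_j$ ($j\in H$) be independent uniform sign vectors, let the $G_e$ be independent standard Gaussians, and set
$$W=\sum_{j\in H}\tau_j\xi_j^{\otimes3},\qquad N=W+\sigma G .$$
Fix $k$. Let $\mathcal S$ be the set of triples $e=\{i,j,k\}$ with distinct indices, and put $h_e=a_ia_j$ and $m=p|\mathcal S|$. Under $P_\theta$ one observes $a$, $\Omega$ and
$$Y_e=N_e+\theta s\,m^{-1/2}h_e\mathbf 1\{e\in\mathcal S\},\qquad e\in\Omega .$$

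**Theorem 5 (Gaussian limit for admissible statistics).** Suppose Assumption 1 and (3) hold, and assume Conjecture 1 if $\gamma=3/2$. Let $U$ be a $\gamma$-admissible statistic with values in $[-\infty,\infty]^2$. Then every subsequence has a further subsequence and a randomized map $U^\infty$ with the following property. For every $\theta\in\mathbb R$, the law of $U$ under $P_\theta$ converges to the law of $U^\infty(Z)$, where $Z\sim\mathcal N(\theta,1)$.

The Cramér–Rao variance for $\theta$ is about $\Gamma^{-2}$. Admissible procedures nevertheless behave as if they saw $\theta$ with variance one.

### 5.2 Proofs for the distributional theory and the intervals

Fix $l$ with $\tau_l\ge\tau_\star$, and abbreviate $a=a_l$ and $\tau=\tau_l$. The next two lemmas are proved in Appendices C and D.

**Lemma 1 (Pilot).** With probability $1-o(1)$, exactly one starting vector is within $1/100$ of $\pm a$, and each of the others is within $1/100$ of some $\pm a_j$ with $j\neq l$. The pilot $x$ obtained from the former satisfies $\|x\|=1$, $\|x\|_\infty\le2\sqrt\mu$ and $\|x-a\|\preceq\nu/\tau$.

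**Lemma 2 (Fit).** With probability $1-o(1)$, the error $\Delta=T-\widehat F$ satisfies
$$d^{-3}\sum_{e\notin\Omega_1\cup\dots\cup\Omega_{J-1}}\pi_e\Delta_e^2\le(1+o(1))\,b_l\,\mathcal E(\vartheta_\gamma)+o(\sigma^2).$$

**Proof of Theorems 1 and 2.** Condition on the first $J$ folds and the pilot, and call the entries of those folds *used*. We may assume that both lemmas hold and that a fraction $O(p)$ of each slice is used. Write
$$y_k=\tau a_k+\zeta_k+\mathrm{rem}_k,\qquad \zeta_k=\sum_{e\text{ unused}}c_{k,e}Z_e,\qquad Z_e=q^{-1}\mathbf 1\{e\in\Omega_{J+1}\}(E_e+\Delta_e)-\Delta_e .$$

*Bias.* We have $\mathrm{rem}_k=T(x,x)_k-\tau a_k-\sum_{e\text{ used}}c_{k,e}\Delta_e$. By (5) and the bound (10) of Appendix B,
$$|\mathrm{rem}_k|\lesssim\sqrt\mu\big(S\eta^2+\tau_1\|x-a\|^2\big)+\mu Bp\ll\nu_0 .$$

*Normality.* The $Z_e$ are independent and centered, with
$$\mathbb EZ_e^2=(1+o(1))\frac{\sigma_e^2+\Delta_e^2}{p},\qquad \mathbb EZ_e^4\lesssim\frac{B^2}{p^2}\,\mathbb EZ_e^2 .$$
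Therefore $V_k=\operatorname{Var}\zeta_k$ satisfies $\nu_0^2\lesssim V_k\lesssim\nu^2$, and
$$\sum_e\mathbb E(c_{k,e}Z_e)^4\lesssim\mu^2(\nu/\sigma)^2V_k^2=o(V_k^2).\tag{6}$$
Lyapunov's theorem gives $\zeta_k/\sqrt{V_k}\Rightarrow\mathcal N(0,1)$. The same moment bounds show that $\hat\tau^{4/3}\hat v_k$ has mean $(1+o(1))V_k$ and variance $o(V_k^2)$, uniformly in $k$.

Next, $\operatorname{Var}\langle\zeta,x\rangle\lesssim\nu^2/d$, and $\tau(1-\langle a,x\rangle)=\tau\|x-a\|^2/2$. So $|\hat\tau-\tau|\ll\nu_0\ll\tau$ with probability $1-o(1)$. On that event,
$$\hat u_k-u_{l,k}=\hat\tau^{-2/3}\big(\zeta_k+o(\nu_0)\big)\quad\text{uniformly in }k .$$
This proves Theorem 1.

*Length.* Each $c_{k,e}$ has at most two terms. Hence, by Lemmas 1 and 2,
$$\frac1d\sum_kV_k\le\frac{2+o(1)}{pd^5}\sum_{e\text{ unused}}\pi_e(\sigma_e^2+\Delta_e^2)\le\frac{2+o(1)}{pd^2}\big(\bar\sigma_l^2+b_l\mathcal E(\vartheta_\gamma)\big).$$
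This bounds $d^{-1}\sum_k\hat v_k$.

*The $\ell_2$ error.* By (6) and Cauchy–Schwarz, $\operatorname{Cov}(\zeta_k^2,\zeta_{k'}^2)=2\operatorname{Cov}(\zeta_k,\zeta_{k'})^2+o(V_kV_{k'})$. For $k\ne k'$ only $d$ entries are shared, so $|\operatorname{Cov}(\zeta_k,\zeta_{k'})|\lesssim\mu^2\nu^2/d\ll\nu_0^2$. Also $\max_kV_k\ll d\nu_0^2$. Chebyshev's inequality now gives $\sum_k\zeta_k^2=(1+o(1))\sum_kV_k$ with probability $1-o(1)$. ∎

### 5.3 Proofs for the lower bounds

Let $\operatorname{avg}_e$ denote the average over all triples with distinct indices. A *predictor* $\phi_e(y)$ is the mean output of a $\gamma$-admissible algorithm whose output is bounded by $d$. The algorithm's inputs are a triple $e$, a number $y$, and the data $(e',N_{e'})_{e'\in\Omega\setminus\{e\}}$.

**Lemma 3 (Stein identity).** Under the assumptions of Theorem 5, every predictor with $\mathbb E\operatorname{avg}_e\phi_e(N_e)^2\le1$ satisfies
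$$\mathbb E\operatorname{avg}_e\,\phi_e(N_e)\Big(W_e-\frac{w^2}{\sigma}G_e\Big)=o(s).$$

The left side would vanish if $W_e$ were $\mathcal N(0,w^2)$ and independent of the other entries. The proof is in Appendix E.

**Proof of Theorem 5.** Define
$$X=\frac1{s\sqrt m}\sum_{e\in\Omega\cap\mathcal S}h_eY_e,\qquad X_0=\frac1{s\sqrt m}\sum_{e\in\Omega\cap\mathcal S}h_eN_e=X-\theta\,\frac{|\Omega\cap\mathcal S|}m .$$
The functions $h_e$ of $a$ are orthonormal. Hence $\mathbb EX_0^2=1$ and $\mathbb E_\theta X^2\lesssim1+\theta^2$.

*Step 1: $X_0$ acts as the score.* Let $f$ be admissible with $|f|\le1$. Differentiating the Gaussian density gives
$$\partial_\theta\mathbb E_\theta f=\frac{s}{\sigma\sqrt m}\,\mathbb E_\theta\Big[f\sum_{e\in\Omega\cap\mathcal S}h_eG_e\Big].$$
Let $g_e=\mathbb E_\theta[fh_e\mid\Omega,(N_{e'})_{e'\in\Omega}]$, which averages over $a$ and the coins of $f$. Bessel's inequality gives $\sum_eg_e^2\le1$. Since $G_e/\sigma-N_e/s^2=-(W_e-w^2G_e/\sigma)/s^2$,
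$$\partial_\theta\mathbb E_\theta f-\mathbb E_\theta[fX_0]=-\frac1{s\sqrt m}\,\mathbb E\sum_{e\in\Omega\cap\mathcal S}g_e\Big(W_e-\frac{w^2}\sigma G_e\Big).\tag{7}$$

Define a predictor as follows. Insert $(e,y)$ into the data, choose an index of $e$ at random, and swap it with $k$ throughout. Then draw $a$, add the shift, run $f$, and output $\sqrt m\,fh_e$ for the relabelled triple.

The law of $(\Omega,W,G)$ is invariant under relabelling, and $m=p|\mathcal S|$. Thus Jensen's inequality gives
$$\mathbb E\operatorname{avg}_e\phi_e(N_e)^2\le\mathbb E\sum_{e\in\Omega\cap\mathcal S}g_e^2\le1,$$
and the right side of (7) equals $-1/s$ times the expression in Lemma 3. Therefore
$$\partial_\theta\mathbb E_\theta f=\mathbb E_\theta[fX_0]+o(1).\tag{8}$$
This is uniform over bounded $\theta$, even if $f$ takes $\theta$ as a parameter, because the worst value can be supplied as advice.

*Step 2: integration.* Fix $\theta_1$ and $A$, and put
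$$f_\theta=f\,\mathbf 1\{|X|\le A\}\exp\big((\theta_1-\theta)X-(\theta_1^2-\theta^2)/2\big).$$
These statistics are admissible and bounded by a constant. By (8), and because $|\Omega\cap\mathcal S|/m\to1$ in $L^2$,
$$\frac{d}{d\theta}\mathbb E_\theta f_\theta=\mathbb E_\theta[f_\theta(\theta-X+X_0)]+o(1)=o(1).$$
Integrating from $0$ to $\theta_1$ gives
$$\mathbb E_{\theta_1}f=\mathbb E_0\big[f\,e^{\theta_1X-\theta_1^2/2}\,\mathbf 1\{|X|\le A\}\big]+O\big((1+\theta_1^2)/A^2\big)+o(1).$$

*Step 3: the limit.* Pass to a subsequence on which $(U,X)$ converges under $P_0$ to a law $\mathbb Q$. Take $f=1$ and let $A\to\infty$ through continuity points. This shows $\mathbb E_{\mathbb Q}e^{\theta X}=e^{\theta^2/2}$ for all $\theta$, so $X\sim\mathcal N(0,1)$ under $\mathbb Q$.

Now let $f$ range over polynomials in $\tanh U$. These are admissible and dense among continuous functions of $U$. It follows that, under $P_\theta$, $U$ converges to its law under $e^{\theta X-\theta^2/2}\mathbb Q$. Under this measure $X\sim\mathcal N(\theta,1)$, and the conditional law of $U$ given $X$ does not depend on $\theta$. That conditional law defines $U^\infty$. ∎

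**Proof of Theorem 3.** Let $\theta_1,\dots,\theta_d$ be i.i.d. $\mathcal N(0,A^2)$ for a fixed $A$, and let $c_d=s/(\tau_l\sqrt m)$. With independent uniform sign vectors $a$ and $\xi_j$, use the prior
$$u_l=\tau_l^{1/3}\big(a_i+c_d\theta_i\big)_{i\le d},\qquad u_j=\tau_j^{1/3}\xi_j\quad(j\ne l),\qquad a^\circ=a .$$
Since $s\le B$, Assumption 4 gives $\Gamma c_d\ll1$. By Hoeffding's inequality, the parameter lies in $\mathcal F$ and $\|a^\circ-a_l\|\le 1/10$ with probability $1-o(1)$. Moreover, $\tau_l^{1/3}c_d=(1+o(1))\sqrt{v_\gamma}$.

Fix $k$ and condition on $\theta_k=\theta$. Given a sample from $P_\theta$, draw the other $\theta_i$ and the $\xi_j$ with $j\notin H$. Add the components outside $H$ to the data, computing them with $\theta_k=0$.

The resulting means differ from those of the true model by $O(c_ds/\sqrt m)$ in $L^2$ on $\mathcal S$. They differ by $O(s/\sqrt m)$ on the $O(d)$ other triples that contain $k$, and they agree elsewhere. The expected Kullback–Leibler divergence is therefore $O(\Gamma^2(c_d^2+1/d))=o(1)$. So the conclusion of Theorem 5 holds for the true model conditional on $\theta_k=\theta$.

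(a) Choose the $k$ that minimizes the prior expectation of $|\mathsf{CI}_k|\mathbf 1_{\mathcal F}$. Apply Theorem 5 to the endpoints of the interval
$$I=\frac{\mathsf{CI}_k-\tau_l^{1/3}a_k}{\tau_l^{1/3}c_d}.$$
Coverage is a closed event and length is lower semicontinuous. Along a subsequence we thus obtain an interval $I^\infty$, based on $Z\sim\mathcal N(\theta,1)$, with prior coverage at least $1-\alpha$ and $\mathbb E|I^\infty|\le\liminf\mathbb E[|I|\mathbf 1_{\mathcal F}]$.

The posterior of $\theta$ given $Z$ is Gaussian with standard deviation $\varsigma=A/\sqrt{1+A^2}$. By concavity,
$$1-\alpha\le\mathbb E\big[2\Phi(|I^\infty|/(2\varsigma))-1\big]\le2\Phi\big(\mathbb E|I^\infty|/(2\varsigma)\big)-1 .$$
Thus $\mathbb E|I^\infty|\ge2\varsigma z_\alpha$. Let $A\to\infty$.

(b) Such an estimator would give, for each fixed $A$, an index $k$ and an estimate with $\mathbb E\min\{(\hat\theta_k-\theta_k)^2,A\}\le1-c+o(1)$. In the limit experiment the Bayes risk for this loss is $\mathbb E\min\{\varsigma^2Z_0^2,A\}$, where $Z_0$ is standard normal. This tends to one as $A\to\infty$, a contradiction. ∎

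**Proof of Theorem 4.** Condition (4) gives $\sigma^2+\mathcal E(\vartheta_\gamma)\le(1+o(1))s_\gamma^2$, so Theorems 1 and 2 match Theorem 3. To bound the *expected* length, return degenerate intervals whenever the average length exceeds the bound implied by Theorem 2. This event has probability $o(1)$ uniformly over $\mathcal F$, so validity is preserved. ∎

**Proof of Corollary 1.** Here $B\preceq\sigma\sqrt K$ and $S\lesssim\sigma\sqrt Kd^{2\beta}$, so Assumption 4 holds with polynomial slack. Take $\varepsilon=2\beta$. The weak components have SNR of order $Kd^{3/2-3\beta}$.

For $\gamma=1$ we have $H=\emptyset$, and the left side of (4) is at most $\vartheta_1S\preceq\sigma^2d^{1.7\beta-1/4}$.

For $\gamma=3/2$ we have $H=\{2,\dots,r\}$ and $s^2=(1+K)\sigma^2$. Condition (3) holds, and the left side of (4) is at most $\vartheta_{3/2}\tau_1\preceq\sigma^2d^{-0.4\beta}$. So Theorem 4 applies in both cases.

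Finally, Appendix E uses only an instance $\mathrm{XOR}(M,\delta_0)$ with $M\delta_0\preceq d^{3/2-0.3\beta}$. It can be generated from an instance with constant bias $\delta$: take each sample from that instance with probability $\delta_0/\delta$, and draw it uniformly otherwise. With probability $1-o(1)$, this consumes fewer than $d^{3/2-\beta/4}$ samples. ∎

## 6 Discussion

With many factors, the best attainable variance depends on which components can be learned, and hence on the available computation. Formula (2) gives this dependence exactly.

Several questions remain.

- Our upper and lower bounds differ by the energy in (4). When $B/\sigma$ is polylogarithmic, this comes only from SNRs between $d^{\gamma-\varepsilon}$ and $d^\gamma\,\mathrm{polylog}(d)$. The window widens as $B/\sigma$ grows.
- Unlike [CPC20], we do not cover very small noise or $p>1/d$, and we do not treat tensor entries.
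- Coverage holds for each coordinate under heteroscedastic noise, but optimality concerns average length under i.i.d. Gaussian noise.
- The running time is a polynomial of large degree. A practical method that attains (2) would be valuable.

## Appendix A. More details about Algorithm 1

Let $\widehat Y_t$ be the symmetric tensor equal to $Y_e/q_t$ on $\Omega_t$ and to zero elsewhere. Define a symmetric operator $\widehat\Lambda$ by $\langle x,\widehat\Lambda x\rangle=\langle\widehat Y_1(x),\widehat Y_2(x)\rangle$. Let $c_0$ be a small universal constant.

1. For each scale $\omega\in\{\tau_\star,2\tau_\star,4\tau_\star,\dots\}$ with $\omega\le2B$, let $\Pi$ be the spectral projector of $\widehat\Lambda$ onto $[\omega^2/4,9\omega^2]$. Repeat the following $d^{202}$ times.
   - Draw $g=\Pi g_0$, where $g_0$ has i.i.d. $\mathcal N(0,d)$ entries.
   - Compute the two largest eigenvalues $\lambda_1\ge\lambda_2$ of $\widehat Y_3(g)$ and its leading unit eigenvector $x$.
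   - If $\lambda_1\ge\omega+(\lambda_2)_+$ and $\|x-\Pi x\|\le c_0$, accept $\Pi x/\|\Pi x\|$.
2. Keep a maximal set of accepted vectors whose pairwise inner products are at most $1/2$ in absolute value. These are the *starting vectors*.
3. From each starting vector, iterate $x\leftarrow\widehat Y_t(x,x)/\|\widehat Y_t(x,x)\|$ for $t=4,\dots,J-1$. Then apply $\mathrm{clip}_{\sqrt\mu}$ and normalize.

## Appendix B. Preliminary facts

**Incoherence.** For real $c_j$,
$$\lambda_{\max}\Big(\sum_jc_ja_j\otimes a_j\Big)\le\max_j(c_j)_++\eta\sum_j|c_j| .\tag{9}$$
To see this, drop the negative terms. The nonzero eigenvalues are then those of the matrix $(\sqrt{c_ic_j}\langle a_i,a_j\rangle)$, whose off-diagonal part has Frobenius norm at most $\eta\sum_jc_j$. From (9) and a direct expansion,
$$\sum_j\tau_j\langle a_j,x\rangle^2\le2\tau_1\|x\|^2,\qquad \Big|\|T(x)\|^2-\sum_j\tau_j^2\langle a_j,x\rangle^2\Big|\le\eta^2S^2\|x\|^2 .\tag{10}$$
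The second bound remains true if a component is removed from both terms.

Define $\Lambda$ by $\langle x,\Lambda x\rangle=\|T(x)\|^2$. Then $\|\Lambda\|_{\rm op}\le3\tau_1^2$. Since $\|T(a_j)-\tau_ja_j\otimes a_j\|\le S\eta$ and $\|T(a_j,a_j)-\tau_ja_j\|\le S\eta^2$,
$$\|\Lambda a_j-\tau_j^2a_j\|\lesssim\tau_1S\eta .\tag{11}$$

**Folds.** With probability $1-o(1)$, every slice has $O(pd^2)$ observed positions and every fiber has $O(\log d)$. Given the earlier folds, write
$$\widehat Y_t=T+D_t+Z_t .$$
Here $D_t$ equals $-T$ on the earlier folds and vanishes elsewhere, so $\|D_t\|\lesssim B\sqrt p\le\nu$. The entries of $Z_t$ at sorted triples are independent and centered, with variance $\preceq B^2/p$.

**Matrix concentration** [Tro12, Tro16]. Let $A_i$ be independent centered matrices with sides at most $d^2$. Let $v$ be the larger of $\|\sum\mathbb EA_iA_i^\top\|_{\rm op}$ and $\|\sum\mathbb EA_i^\top A_i\|_{\rm op}$. Then
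$$\Big\|\sum_iA_i\Big\|_{\rm op}\lesssim\sqrt{v\log d}+R\log d .\tag{12}$$
This holds with probability $1-d^{-300}$ if all $\|A_i\|_{\rm op}\le R$. It also holds in expectation with $R^2=\mathbb E\max_i\|A_i\|_{\rm op}^2$. When applying it to $Z_t$, we first truncate the noise at $\sigma\log d$. This changes probabilities and means by superpolynomially small amounts, and makes the entries $\preceq B/p$.

## Appendix C. Proof of Lemma 1

**Step 1: the operator $\widehat\Lambda$.** In this step, identify a tensor with its $d\times d^2$ unfolding divided by $d^{3/2}$. By (12), $\|Z_1\|_{\rm op}\preceq\nu\sqrt d$.

Let $F$ be a fixed $d\times d^2$ matrix whose columns have Euclidean length $\preceq B/(pd^{3/2})$. The variance parameter of $Z_tF^\top$ is $\preceq\nu^2\|F\|_{\rm op}^2$. Each summand has norm $\preceq B^2/(p^2d^3)\le\nu^2\sqrt d$. Hence
$$\|Z_tF^\top\|_{\rm op}\preceq\nu\|F\|_{\rm op}+\nu^2\sqrt d .$$
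This applies to $F=T$ and, conditionally on the first fold, to $F=\widehat Y_1$. Since
$$\widehat Y_1\widehat Y_2^\top-TT^\top=\widehat Y_1Z_2^\top+\widehat Y_1D_2^\top+Z_1T^\top,$$
we obtain $\|\widehat\Lambda-\Lambda\|_{\rm op}\preceq\tau_1\nu+\nu^2\sqrt d\ll\tau_\star^2$. With (11), this gives $\|\widehat\Lambda a_j-\tau_j^2a_j\|=o(\tau_\star^2)$ for all $j$.

**Step 2: the projector at scale $\omega$.** The last bound implies:

- $\|a_j-\Pi a_j\|=o(1)$ if $\tau_j\in[\omega,2\omega]$;
- $\|\Pi a_j\|=o(1)$ if $\tau_j\le\omega/4$;
- $\|\Pi a_j\|=o(\omega^2/\tau_j^2)$ if $\tau_j\ge4\omega$.

In particular, $\tau_j\|\Pi a_j\|\le4\omega$ for all $j$. The unfolding of $T$ has nuclear norm at most $S$, so $\operatorname{rank}\Pi\le3S/\omega$.

Define the seminorm $\Psi_j(x)=(\sum_{i\ne j}\tau_i^2\langle a_i,x\rangle^2)^{1/2}$, and note that $\Psi_j(a_j)\le S\eta$. Let $x$ be a unit vector in the range of $\Pi$, and let $\tau_j\le4\omega$. Then $\|\Lambda(x-a_j)\|\lesssim\omega^2$. Applying (10) to $x-a_j$ gives
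$$\Psi_j(x)\lesssim\omega\|x-a_j\|^{1/2}+S\eta .\tag{13}$$

**Step 3: accepted vectors are good.** With probability $1-o(1)$, all draws satisfy $\|g\|\preceq\sqrt{S/\omega}$, $\|g\|_\infty\preceq\sqrt d$ and $|\langle a_j,g\rangle|\preceq1$. By (12) and (5), they also satisfy
$$\|(\widehat Y_3-T)(g)\|_{\rm op}\preceq\nu\|g\|+\frac{B\|g\|_\infty}{pd^2}\preceq\nu\sqrt{S/\omega}+\frac{Bd^{3/2}}n\ll\omega .$$
Put $c_j=\tau_j\langle a_j,g\rangle$. Using (9), for every $j$,
$$\|\widehat Y_3(g)a_j-c_ja_j\|=o(\omega),\qquad \lambda_1\le\max_i(c_i)_++o(\omega),\qquad \lambda_2\le\max_{i\ne j}(c_i)_++o(\omega).\tag{14}$$

Suppose a draw is accepted, and let $j$ maximize $c_j$. Then $\lambda_2\le c_j-\omega+o(\omega)$, so the first part of (14) forces $x=\pm a_j+o(1)$. The second acceptance test gives $\|\Pi a_j\|\ge1/2$, and hence $\tau_j\in[\omega/4,4\omega]$. For small $c_0$, (13) shows that the accepted vector is within $1/100$ of $\pm a_j$ and has $\Psi_j\le\tau_j/100$.

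**Step 4: the target is found.** Choose the scale with $\tau_l\in[\omega,2\omega]$. Let $\bar a=\Pi a_l/\|\Pi a_l\|$, and write $g=\zeta\bar a+g'$, where $\zeta\sim\mathcal N(0,1)$ is independent of $g'$. By (13), $\Psi_l(\bar a)=o(\omega)$.

Each $\tau_j\langle a_j,g'\rangle$ is Gaussian with standard deviation at most $4\omega$. So, with probability at least $d^{-201}$,
$$\zeta\ge20\sqrt{\log d}\qquad\text{and}\qquad\max_j\tau_j|\langle a_j,g'\rangle|\le8\omega\sqrt{\log d}.$$
On this event $c_l\ge3\omega+\max_{j\ne l}|c_j|$. By (14) and Step 2, the draw is accepted and yields a vector close to $\pm a_l$. With probability $1-o(1)$, at least one draw has this property. Pruning then keeps exactly one vector for each factor that is represented.

**Step 5: power iterations.** Let $R=T-\tau a^{\otimes3}$ and $\Psi=\Psi_l$. The update does not depend on the sign of $x$, so assume $\|x-a\|\le1/100$ and $\Psi(x)\le\tau/100$. The next unnormalized iterate is
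$$y=\tau\langle a,x\rangle^2a+R(x,x)+z,\qquad z=(D_t+Z_t)(x,x).$$
Since $\mathbb E\|Z_t(x,x)\|^2\preceq\nu^2$, Markov's inequality gives $\|z\|\preceq\nu$ in all iterations, with probability $1-o(1)$.

We have $R(x,x)=R(a,a)+R(a,x-a)+R(x,x-a)$. Together with (10), this gives
$$\|R(x,x)\|\le S\eta^2+(\Psi(x)+2S\eta)\|x-a\| .$$
Also by (10), $|\langle a_j,R(x,x)\rangle-\tau_j\langle a_j,x\rangle^2|\le2\tau_1\eta$ for $j\ne l$. Hence
$$\Psi(y)\le\Psi(x)^2+3\tau_1S\eta+2\tau_1\|z\|=\Psi(x)^2+o(\tau^2).$$

It follows that $\|y\|\ge\tau/2$. The new iterate $x'$ again satisfies both assumed bounds, and
$$\|x'-a\|\le\tfrac12\|x-a\|+3(S\eta^2+\|z\|)/\tau .$$
As $\nu/\tau\ge1/(2\sqrt d)$, after $\lceil\log d\rceil$ iterations we have $\|x-a\|\preceq\nu/\tau$. Clipping does not increase this distance, and normalizing at most doubles it. ∎

## Appendix D. Proof of Lemma 2

**Step 1: complexity of $\mathcal K_\gamma$.** Let $Z_e$ be independent and centered, with $|Z_e|\le1$ and $\mathbb P(Z_e\ne0)\le p$. We claim that
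$$\mathbb E\sup_{F\in\mathcal K_\gamma}\sum_eZ_eF_e\preceq\sqrt{nd^\gamma}.\tag{15}$$
For $\gamma=1$, apply Bernstein's inequality to the at most $8^d$ vertices.

For $\gamma=3/2$, use ordinary matrix norms and set $Z_{ijk}=0$ unless $i\le j\le k$. Let $A_i$ be the $d^2\times d^2$ matrix whose entry in row $(j,j')$ and column $(k,k')$ is
$$Z_{ijk}Z_{ij'k'}\mathbf 1\{(j,k)\ne(j',k')\}.$$
The Gram matrix of the vectors $g_{jk}$ has trace at most $d^2$. Cauchy–Schwarz and the constraint $g_{jk}\cdot g_{j'k'}=g_{jj'}\cdot g_{kk'}$ therefore give
$$\Big(\sum_eZ_eF_e\Big)^2\le d\sum_i\Big\|\sum_{j,k}Z_{ijk}g_{jk}\Big\|_2^2\le d\Big(\sum_eZ_e^2+d^2\Big\|\sum_iA_i\Big\|_{\rm op}\Big).$$

The $A_i$ are independent and centered. Row $(j,j')$ of $\mathbb EA_iA_i^\top$ is supported on the columns $(j,j')$ and $(j',j)$, with absolute sum at most $2d^2p^2$. The same holds for $\mathbb EA_i^\top A_i$.

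Moreover, $\|A_i\|_{\rm op}$ is at most twice the square of the largest number of nonzero entries in a fiber. Since $pd\le1$, this gives $\mathbb E\max_i\|A_i\|_{\rm op}^2\preceq1$. By (12), $\mathbb E\|\sum_iA_i\|_{\rm op}\preceq pd^{3/2}$, and (15) follows.

**Step 2: an oracle inequality.** Condition on the first $J-1$ folds and the pilot. Let $\widehat{\mathcal R}(F)$ be the empirical loss in step 3 of Algorithm 1, and let $\mathcal R(F)$ be its expectation. Let $\|\cdot\|_\pi^2$ denote the weighted sum of squares in Lemma 2. Since $|T_e|\le B$, the definition of $\ell$ gives
$$\|\mathrm{clip}_B(F)-T\|_\pi^2\le\mathcal R(F)-\mathcal R(T)\le\|F-T\|_\pi^2 .\tag{16}$$

The functions $\pi_e\ell(\cdot,Y_e)$ vanish at zero, and their largest Lipschitz constant has expectation $\preceq B$. Symmetrization, the contraction inequality [LT91, Theorem 4.12] and (15) yield
$$\mathbb E\sup_{\|F\|_{\mathcal K_\gamma}\le\rho}|\widehat{\mathcal R}(F)-\mathcal R(F)|\preceq\rho B\sqrt{d^\gamma/n}.$$
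Put $\lambda=\vartheta_\gamma/(2\mu^{3/2})$, and apply Markov's inequality at the $O(\log d)$ dyadic radii between $B/d^2$ and $d^2B$. For large $C_1$, with probability $1-o(1)$, every feasible $F$ satisfies
$$|\widehat{\mathcal R}(F)-\mathcal R(F)|\le\lambda\big(\|F\|_{\mathcal K_\gamma}+B/d^2\big).$$

Compare the minimizer with $F^\circ=\sum_{\tau_j>\vartheta_\gamma}\tau_ja_j^{\otimes3}$. This tensor is feasible, with gauge at most $\mu^{3/2}\sum_{\tau_j>\vartheta_\gamma}\tau_j$. By (16),
$$\|\widehat F-T\|_\pi^2\le\|F^\circ-T\|_\pi^2+\vartheta_\gamma\sum_{\tau_j>\vartheta_\gamma}\tau_j+O(B^2/d^2),$$
and $B^2/d^2\ll\sigma^2$.

**Step 3: the weak components.** With sums over strengths at most $\vartheta_\gamma$, which excludes $l$,
$$\|F^\circ-T\|_\pi^2\le\sum_{j,j'}\tau_j\tau_{j'}\langle a_j,a_{j'}\rangle\langle x^2a_j,a_{j'}\rangle^2 .$$
By (10) and Assumption 4, the terms with $j\ne j'$ sum to $O(\mu^2\eta S\tau_1)\ll\sigma^2$. Since $|\langle x^2-a^2,a_j^2\rangle|\le2\mu\|x-a\|=o(1)$, the diagonal terms sum to at most $(1+o(1))b_l\sum_j\tau_j^2$. ∎

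## Appendix E. Proof of Lemma 3

Suppose the lemma fails. After changing the sign of $\phi$ if necessary, its left side is at least $cs$ along a subsequence, for some $c\in(0,1)$. We construct a test for XOR.

Write $\xi_j^e$ for the entry of $\xi_j^{\otimes3}$ at $e$. For $j\in H$, put
$$\delta_j=\tau_j/\sigma\le\bar\delta:=\sqrt{d^{\gamma-\varepsilon}/n}\le d^{-\varepsilon/2}.$$

**Step 1: linearization.** Let $G'$ be a fresh standard Gaussian, and define
$$\bar\phi_{j,e}(x)=\mathbb E_{G'}\,\phi_e\big(W_e-\tau_j\xi_j^e+\sigma(x+G')\big),\qquad Q_e^2=\mathbb E_{G'}\,\phi_e(W_e+\sigma G')^2 .$$
The function $\phi_e(\cdot)$ does not depend on $G_e$, so $G_e$ may be replaced by $G'$ in the lemma. In particular, $\mathbb E\operatorname{avg}_eQ_e^2\le1$.

For $y=x-\delta_j\xi_j^e$, a Gaussian change of measure gives
$$\bar\phi_{j,e}(x)=\mathbb E_{G'}\big[\phi_e(W_e+\sigma G')\,e^{yG'-y^2/2}\big].$$
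By Cauchy–Schwarz, $\bar\phi_{j,e}$ and its first two derivatives are $O(Q_e)$ on $[-1,1]$. Taylor expansion at zero, in which the first-order terms cancel, yields
$$\begin{aligned}\mathbb E_{G'}\big[\phi_e(W_e+\sigma G')(\xi_j^e-\delta_jG')\big]&=\xi_j^e\,\bar\phi_{j,e}(\delta_j\xi_j^e)-\delta_j\,\bar\phi_{j,e}'(\delta_j\xi_j^e)\\&=\xi_j^e\,\psi_{j,e}+O(\delta_j^2Q_e),\end{aligned}$$
where $\psi_{j,e}=\bar\phi_{j,e}(0)$. The point of this expansion is that $\psi_{j,e}$ is determined by the data and by $(\xi_i)_{i\ne j}$.

Let $\rho_j=\operatorname{avg}_e\xi_j^e\psi_{j,e}$. Multiply the last display by $\tau_j$ and sum over $j$. Since $\sum_j\tau_j\delta_j^2\le s\Gamma\bar\delta=o(s)$, for large $d$ in the subsequence,
$$\sum_{j\in H}\tau_j\,\mathbb E\rho_j\ge3cs/4 .\tag{17}$$

**Step 2: one component is predicted with substantial probability.** For a sign vector $z$, the sum of $z_iz_jz_k$ over ordered distinct triples equals $(\sum_iz_i)^3-(3d-2)\sum_iz_i$. So, with probability $1-d^{-10}$,
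$$|\operatorname{avg}_e\xi_j^e\xi_{j'}^e|\lesssim(\log d/d)^{3/2}\quad\text{for all }j\ne j'.$$
As $|H|\le d$, the Gram matrix of the functions $e\mapsto\xi_j^e$ then has norm at most $2$.

Each $\psi_{j,e}$ is within $O(\delta_jQ_e)$ of $\mathbb E_{G'}\phi_e(W_e+\sigma G')$, which does not depend on $j$. The exceptional event contributes $o(1)$ because $|\phi|\le d$. Therefore
$$\mathbb E\sum_j\rho_j^2\lesssim1+\sum_j\delta_j^2=\Gamma^2 .$$

Let $\rho_0=c/(4\sqrt{|H|})$, so that $\rho_0\sum_j\tau_j\le cs/4$. By (17) and Cauchy–Schwarz,
$$\frac{cs}2\le\sum_j\tau_j\,\mathbb E\big[\rho_j\mathbf 1\{\rho_j>\rho_0\}\big]\lesssim s\,\Gamma\max_j\mathbb P(\rho_j>\rho_0)^{1/2}.$$
Also $\mathbb E\operatorname{avg}_e\psi_{j,e}^2\lesssim1$. By Markov's inequality, there are an index $j$ and constants $c_2,C_2>0$ such that
$$\mathbb P\big\{\rho_j>\rho_0,\ \operatorname{avg}_e\psi_{j,e}^2\le C_2\Gamma^2\big\}\ge c_2\Gamma^{-2}.\tag{18}$$
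Supply this $j$ as advice.

**Step 3: one round of the test.** Take XOR samples with bias $\delta_0=\bar\delta\log d$, and proceed as follows.

1. *Refresh the secret.* Draw a fresh uniform sign vector, and multiply each label by the product of the three corresponding signs. Different rounds then have independent uniform secrets.
2. *Generate $\Omega$.* Take a Poisson number of samples with mean $2n$. Each sorted triple appears independently with probability at least $1-e^{-2p}\ge p$. Keep its first label, and thin the triples so that each is present with probability exactly $p$.
3. *Gaussianize.* For each retained label $y_e$, draw $\zeta\sim|\mathcal N(\delta_j,1)|$. Set $z_e=y_e\zeta$ with probability $\frac12(1+\tanh(\delta_j\zeta)/\delta_0)$, and $z_e=-y_e\zeta$ otherwise. This is well defined unless $\zeta>\log d$, which has superpolynomially small probability. In the planted case, with the secret called $\xi_j$, the sign of $z_e$ has conditional mean $\xi_j^e\tanh(\delta_j\zeta)$. Thus $z_e\sim\mathcal N(\delta_j\xi_j^e,1)$, up to that negligible event.
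4. *Predict.* Draw $(\xi_i)_{i\ne j}$ and set $N_e=\sigma z_e+\sum_{i\ne j}\tau_i\xi_i^e$. Using polynomially many runs of the predictor, compute $\hat\psi_e$ within $1/d$ of $\psi_{j,e}$ for every $e$, with failure probability at most $d^{-10}$. Put $\hat\psi_e=0$ on triples with a repeated index.
5. *Validate.* Take $\lceil n\rceil$ fresh samples $(e,y)$. Accept if
$$\operatorname{avg}_e\hat\psi_e^2\le2C_2\Gamma^2\qquad\text{and}\qquad\sum y\,\hat\psi_e\ge n\delta_0\rho_0/4 .$$

Condition on $\hat\psi$, and suppose it passes the first check. The validation sum then has variance $O(n\Gamma^2)$. Its mean is zero in the null case. In the planted case, on the event in (18), the first check passes and the mean is at least $n\delta_0\rho_0/2$. In either situation, Chebyshev's inequality bounds the probability of a wrong answer by
$$O\Big(\frac{\Gamma^2}{n\delta_0^2\rho_0^2}\Big)=O\Big(\frac{\Gamma^2|H|}{d^{\gamma-\varepsilon}}\Big)=O(\Gamma^2d^{-\varepsilon}).$$

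**Step 4: repetition.** Run $\lceil\Gamma^2\log d\rceil$ rounds on disjoint samples, and answer "planted" if any round accepts. By (3), the null error is $O(\Gamma^4d^{-\varepsilon}\log d)=o(1)$. By (18), the planted error is at most $(1-c_2/(2\Gamma^2))^{\Gamma^2\log d}=o(1)$.

With probability $1-o(1)$, the test uses at most $M=O(n\Gamma^2\log d)$ samples, and $M\delta_0^2\le d^{\gamma-\varepsilon/2}$.

For $\gamma=3/2$, the test runs in polynomial time, which contradicts Conjecture 1. For $\gamma=1$, no such test exists at all. Indeed, for independent secrets $\xi,\xi'$, the chi-squared divergence between the planted and null laws satisfies
$$1+\chi^2=\mathbb E\big(1+\delta_0^2\langle\xi,\xi'\rangle^3\big)^M\le\mathbb E\,e^{M\delta_0^2\langle\xi,\xi'\rangle^2}\le\big(1-2M\delta_0^2/d\big)^{-1/2}\to1 .\qquad∎$$
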